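# The OBDD exponent of the leading bit of integer multiplication is 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the most significant bit of the product of two $n$-bit integers. We show that its OBDD size is $O(2^{4n/5})$ for one variable ordering and at least $2^{4n/5}/n^{O(1)}$ for every variable ordering. The same bounds hold for the test $y\ge g(x)$ on $n$-bit fractions, where $g$ is any fixed $C^2$ function on $[0,1]$ whose second derivative never vanishes and whose graph meets the open unit square. We also show that general read-once branching programs for the most significant bit need size $2^{n/5}/n^{O(1)}$.

## 1 Introduction

A *binary decision diagram* is a directed acyclic graph with a root and with sinks $0$ and $1$. Every inner node tests a variable and has one outgoing edge for each answer, so an input leads from the root to a sink. The diagram is a *read-once branching program* if no path tests a variable twice. It is an *ordered binary decision diagram* (OBDD) if all paths also respect one variable ordering $\pi$. Let $|\mathcal B_\pi(f)|$ be the least number of nodes of an OBDD for $f$ with ordering $\pi$, and let $|\mathcal B(f)|$ be the minimum over $\pi$.

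Write $\mathrm{Mul}^n_k$ for the bit of weight $2^k$ in the product of two $n$-bit integers. Since Bryant's work [6, 7], two bits have received most of the attention. For the middle bit $\mathrm{Mul}^n_{n-1}$, Woelfel [17] proved the lower bound $2^{n/2}/61$, and Amano and Maruoka [1] proved the upper bound $O(2^{6n/5})$. Qin [15] asked for a concrete *matching exponent*, meaning upper and lower bounds that agree up to a polynomial factor. Qin studied the middle bit when one factor has exactly two ones, and expressed the exponent by a combinatorial quantity between $n/8$ and $n/2$.

For the *leading bit* $\mathrm{Mul}^n_{2n-1}$ the gap has been much wider. Wegener [16, Problem 4.12] asked whether its OBDD size is exponential at all, and Bollig [2] showed that it is. To our knowledge, the best lower bound is Bollig's $\Omega(2^{n/45})$ [3], and the published upper bounds have exponent at least $n$ (see [4] and [11, Section 7.1.4]).

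We determine the matching exponent of the leading bit, with no restriction on the factors or on the ordering:
$$2^{4n/5}/n^{O(1)}\;\le\;|\mathcal B(\mathrm{Mul}^n_{2n-1})|\;\le\;O(2^{4n/5}).$$
The leading bit tells on which side of a hyperbola a grid point lies, and we prove these bounds for every curve described in the abstract (Theorems 3.8 and 3.9). We also prove the lower bound $2^{n/5}/n^{O(1)}$ for read-once branching programs computing the leading bit (Theorem 4.1). Exponential bounds in that model are known for the middle bit [5], but we know of no earlier superpolynomial bound for the leading bit.

The main work is the OBDD lower bound. We follow a random grid point near the curve through the diagram and ask how much its current node says about it. Information is lost if there are other points near the curve that differ from it only in unread variables, or only in read variables. Points of the first kind reveal the slope of the curve, and this limits the points of the second kind. Lemma 3.6 quantifies the trade-off, and a discrete continuity argument finds a time at which it applies.

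Our use of Kolmogorov complexity to recover a slope from a pair of points follows Lutz and Stull [14]. The division of the digits into ranges resembles the multiscale decompositions of Keleti and Shmerkin [10]. The Fourier estimate in Claim 1 adapts Kaufman's proof of the projection theorem [9].

## 2 Preliminaries

**Definition 2.1.** For an ordering $\pi$, the *partition at time $t$* is $(L_t,R_t)$, where $L_t$ consists of the first $t$ variables and $R_t$ of the others. A *left assignment* $l$ gives values to $L_t$, and a *right assignment* $r$ gives values to $R_t$. The *subfunction* of $l$ is the function of $r$ obtained by substituting $l$ in $f$. We write $\mathrm{Width}_\pi(t)$ for the number of distinct subfunctions.

This number is the size of a largest fooling set in the sense of [15].

**Lemma 2.1.** We have $\max_t\mathrm{Width}_\pi(t)\le|\mathcal B_\pi(f)|\le\sum_t\mathrm{Width}_\pi(t)$. Moving $k$ variables to the front of $\pi$ multiplies the maximum width by at most $2^k$.

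*Proof.* The nodes of the reduced OBDD correspond to the distinct subfunctions [6]. Each subfunction for the new ordering arises from one for the old ordering by fixing those moved variables that are still free. ∎

We write $K(A\mid Z)$ for conditional Kolmogorov complexity. The number $n$ and the diagram under study, including its ordering, are given for free. So is a fixed oracle, specified in Section 3. All strings have length $O(n)$, logarithms are binary, and $n$ is large.

We write $a\lesssim a'$ for $a\le a'+O(\log n)$, and $a\approx a'$ if this holds in both directions. We say that $Z$ *determines* $A$ if $K(A\mid Z)\lesssim0$. A string is *random* if its complexity is $\gtrsim$ its length. We use the following standard facts [13].

- $K(A,B\mid Z)\approx K(A\mid Z)+K(B\mid A,Z)$.
- If a set $\mathcal G$ can be listed from $Z$ and $O(\log n)$ bits, its members have $K(\cdot\mid Z)\lesssim\log|\mathcal G|$.
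- For any $Z$, every nonempty finite set $\mathcal G$ has a member with $K(\cdot\mid Z)\gtrsim\log|\mathcal G|$.
- If a random string is split into two parts, and the split has a description of length $O(\log n)$, then each part is random given the other.

The constants in a conclusion depend only on the curve and on the constants in the hypotheses.

## 3 Upper and lower bound analysis

Fix $g\in C^2[0,1]$ such that $g''$ never vanishes and $0<g(x)<1$ for some $x$. Let $\Gamma_s$ be the set of points of $[0,1)^2$ whose coordinates are multiples of $2^{-s}$. For $p=(x,y)$, put $\phi(p)=y-g(x)$.

**Definition 3.1.** The function $f=\mathrm{Curve}^n_g$ has the $2n$ digits of $x=\sum_{i=1}^nx_i2^{-i}$ and $y=\sum_{i=1}^ny_i2^{-i}$ as its variables. Its value is $1$ if and only if $\phi(x,y)\ge0$.

The function $\mathrm{Mul}^n_{2n-1}$ is $0$ unless both factors have top bit $1$. In that case write them as $2^{n-1}(1+x)$ and $2^{n-1}(1+y)$. The leading bit is then $1$ if and only if $(1+x)(1+y)\ge2$. So it suffices to study $\mathrm{Curve}^{n-1}_g$ for $g(x)=(1-x)/(1+x)$.

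The variables $x_i,y_i$ have *depth* $i$. We write $p_{\le j}$, $p_{>j}$ and $p_{(i,j]}$ for the digits of $p$ in the given range of depths, and we use the same subscripts for coordinates and for sets of variables. We write $p_S$ for the digits in a set $S$, and $\bar S$ for the complement of $S$. All sets of variables in this section have descriptions of length $O(\log n)$. A vector $d$ has *depth* $j$ if $2^{-j-1}<|d|\le2^{-j}$ in the maximum norm.

We identify a partial assignment with a point by filling in zeros, so that $p=l+r$. Extend $g$ to $[0,2]$ as a $C^2$ function with $g''\ne0$, and put
$$h_\xi(r)=y_r-g(\xi+x_r),\qquad\text{so that}\qquad\phi(l+r)=y_l+h_{x_l}(r).$$
Curvature gives the following property for $a,a'\in[0,1]$:
$$\xi\mapsto g(\xi+a)-g(\xi+a')\ \text{ is monotone on }[0,1],\text{ with derivative of size }\Theta(|a-a'|).\tag{1}$$
Our oracle decides the sign of any rational linear combination of $1$ and of values of $g,g'$ at rational points.

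**Definition 3.2.** A point $p$ is *$\sigma$-close* if $|\phi(p)|\le n^{O(1)}2^{-\sigma}$. For $s\le\sigma\le6s/5$, a point of $\Gamma_s$ is *$\sigma$-generic* if it is $\sigma$-close and $x_{\le2s-\sigma}$ is random. For such a point put
$$\kappa_S(j)=K(p\mid p_{\bar S},\,x_{\le j}).$$
An *$S$-partner* of $p$ is a $\sigma$-close point $p'\ne p$ that agrees with $p$ outside $S$. Its depth is the depth of $p'-p$.

When we count close points or partners, we fix any polynomial in this definition that is large enough for the points already under discussion. For a $\sigma$-close point and $j\le\sigma$, the string $x_{\le j}$ determines $p_{\le j}$. Also, $\kappa_S(j)\approx\kappa_S(j+1)$, and $\kappa_S(j)\gtrsim\kappa_S(k)$ for $j\le k$.

The first lemma is a weak form of a classical estimate [8].

**Lemma 3.1.** For $n\le\sigma\le6n/5$, the grid $\Gamma_n$ has at most $n^{O(1)}2^{2n-\sigma}$ $\sigma$-close points. Hence its $\sigma$-generic points have $K(p)\approx2n-\sigma$.

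*Proof.* Let $\epsilon=n^{O(1)}2^{-\sigma}$ be the closeness bound. If $p$ and $p+d$ are close, then by (1)
$$|d_y|=O(|d_x|+\epsilon),\quad\text{and $d$ confines $x$ to an interval of length }O(\epsilon/|d_x|).\tag{2}$$
Each abscissa carries $n^{O(1)}$ close points. Keep one of them, and consider the differences $d$ of consecutive points. At most $2^{j+1}$ differences have $2^{-j-1}<d_x\le2^{-j}$, which suffices for $j\le2n-\sigma$. For larger $j$ there are $n^{O(1)}4^{n-j}$ possible vectors. By (2), each occurs $O(\epsilon4^j+1)=O(\epsilon4^j)$ times. Now sum over $j$. ∎

The next two lemmas hold for points with any $O(n)$ binary digits.

**Lemma 3.2.** Let $p$ and $p'=p+d$ be $\sigma$-close, with $|d|\ge2^{-j}/n^{O(1)}$. If $p$ determines $Z$ and $m\lesssim\sigma-j$, then
$$K(p'\mid p)\lesssim K(d\mid Z)-K(x_{\le m}\mid Z).$$

*Proof.* By (2), either $|d|=O(\epsilon)$, in which case $m\lesssim0$, or $|d_x|=\Omega(|d|)$. In both cases $d$ determines $x_{\le m}$. Hence
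$$K(d\mid Z)\gtrsim K(x_{\le m}\mid Z)+K(d\mid x_{\le m},Z),$$
and the last term is $\gtrsim K(p'\mid p)$. ∎

**Lemma 3.3.** Let $p$ be $\sigma$-close, let $\sigma/2\le j\le\sigma$, and let $x_{\le2(\sigma-j)}$ be random. Then $(x_{\le2j-\sigma},p_{>j})$ determines $p$. In particular:

(a) If $p\in\Gamma_s$ is $\sigma$-generic and $2\sigma/3\le j\le s$, then $(x_{\le2j-\sigma},p_{>j})$ determines $p$ and is random.

(b) Let $n\le\sigma\le6n/5$. If $p\in\Gamma_n$ is $\sigma$-close, $K(p)\gtrsim2n-\sigma$, and $x_{\le2n/5}$ is random, then $p$ is $\sigma$-generic.

*Proof.* Let $\mathcal G$ be the set of close points that share these data with $p$. If $|\mathcal G|>1$, choose $p'\ne p$ in $\mathcal G$ with $K(p'\mid p)\gtrsim\log|\mathcal G|$. The vector $d=p'-p$ lies in $2^{-j}\mathbb Z^2$, and its depth $i$ satisfies $2j-\sigma\lesssim i\le j$.

Put $m=2(j-i)$. Then $K(d)\lesssim m$ and $m\lesssim\sigma-i$. Moreover $m\lesssim2(\sigma-j)$, so $x_{\le m}$ is random. Lemma 3.2 gives $\log|\mathcal G|\lesssim0$.

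In (a) we have $2(\sigma-j)\le2\sigma/3\le2s-\sigma$, and the string has length $2s-\sigma$. For (b), take $j=n$. ∎

**Lemma 3.4.** If $p\in\Gamma_s$ is $\sigma$-generic and $2\sigma/3\le j\le s$, then
$$\kappa_S(j)\lesssim\max\Bigl(0,\ \max_{j\le i\le s}\bigl(i+|S_{(i,s]}|-\sigma\bigr)\Bigr).$$

*Proof.* If no $S$-partner shares $p_{\le j}$, then $\kappa_S(j)\lesssim0$. Otherwise one of these partners, $p'=p+d$, has $K(p'\mid p)\gtrsim\kappa_S(j)$. Its depth $i$ lies in $[j,s]$.

Take $Z=p_{>j}$. There are $O(1)$ possibilities for $p'_{\le i}-p_{\le i}$, so $K(d\mid Z)\lesssim|S_{(i,s]}|$. Since $\sigma-i\le2j-\sigma$, Lemma 3.3(a) gives $K(x_{\le\sigma-i}\mid Z)\gtrsim\sigma-i$. Apply Lemma 3.2. ∎

**Lemma 3.5.** Let $p\in\Gamma_n$ be $\sigma$-generic. Let $N_j$ be one more than the number of its $S$-partners within distance $2^{-j}$. Then $\kappa_S(j)\approx\log N_j$.

Consequently, if $\kappa_S(j)-\kappa_S(k)$ exceeds a large multiple of $\log n$, then $p$ has an $S$-partner $p'$ of depth in $[j,k)$ with $K(p'\mid p)\gtrsim\kappa_S(j)$.

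*Proof.* Divide the close points $q$ into classes according to $(q_{\bar S},q_{\le j})$. The class of $p$ has at most $N_j$ members, so $\kappa_S(j)\lesssim\log N_j$.

One of at most nine classes next to or equal to that of $p$ has at least $N_j/9$ members. By Lemma 3.1 there are at most $n^{O(1)}2^{2n-\sigma}/N_j$ classes this large. So $K(p_{\bar S},x_{\le j})\lesssim2n-\sigma-\log N_j$, which gives $\kappa_S(j)\gtrsim\log N_j$.

For the consequence, choose among the $N_j$ points one of greatest complexity given $p$. It cannot be among the $N_k$ points. ∎

### 3.1 A lower bound

Setting the last digits to zero does not enlarge a diagram, so we assume that $5$ divides $n$. Fix an ordering, and put
$$b=\frac{4n}5,\qquad\sigma(S)=\max_{b\le c\le n}\bigl(c+|S_{>c}|\bigr),\qquad\sigma_t=\max\bigl(\sigma(L_t),\sigma(R_t)\bigr).$$
Then $n\le\sigma_t\le6n/5$. When the time is clear, we write $L,R,\sigma$ and put $\tau=6n/5-\sigma$. By Lemma 3.4, every $\sigma$-generic point of $\Gamma_n$ satisfies
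$$\kappa_L(b)\approx\kappa_R(b)\approx0.\tag{3}$$

The exponent $4/5$ comes from the following lemma.

**Lemma 3.6.** Let $p\in\Gamma_n$ be $\sigma$-generic, let $\{U,M\}=\{L,R\}$, and let $\sigma-k\le i\le k$. Suppose that $p$ has

- a $U$-partner $p'$ of depth $k$ with $K(p'\mid p)\gtrsim\kappa_U(k)$, and
- an $M$-partner $p''$ of depth $i$ with $K(p''\mid p)\gtrsim\kappa_M(k)$.

Then $\kappa_U(k)+\kappa_M(k)\lesssim\tau$.

*Proof.* Write $\kappa_U,\kappa_M$ for the values at $k$. We have $k\ge\sigma/2\ge n/2$, and by (3) we may assume $k\le b-2$. For an interval $I$ of depths, put
$$e(I)=|U_I|-|I|=|I|-|M_I|.$$

*Step 1.* Let $s=\max(k,3n/5)$. Given $p_M$ and $x_{\le k}$, describe first $p_{\le s}$, then $p_{\le b}$, and then $p$. The first two points are $s$-generic and $b$-generic, and $k\ge2s/3$, $s\ge2b/3$. Lemma 3.4 and (3) give $\kappa_U\lesssim e(I_1)+e(I_2)$ for some possibly empty intervals $I_1\subseteq(k,s]$ and $I_2\subseteq(s,b]$. In the same way, $\kappa_M\lesssim-e(I_3)-e(I_4)$.

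Cut $(k,b]$ at the endpoints of these four intervals. Let $e^+$ be the sum of the positive values of $e$ on the pieces, and let $-e^-$ be the sum of the negative values. Then
$$\kappa_U\lesssim e^+,\qquad\kappa_M\lesssim e^-.\tag{4}$$

*Step 2.* We show that
$$\kappa_U\lesssim2(b-k)-2e^-+|U_{>b}|-(\sigma-k).\tag{5}$$
The digits of depth at most $k$ contribute one of $O(1)$ vectors to $p'-p$. The contribution of a piece $I$ can be described by $2|I|+2$ bits, and also by $2|U_I|$ bits. So $p'_{\le b}-p_{\le b}$ has complexity $\lesssim2(b-k)-2e^-$.

Choose $c\in[b,n]$ and a side $S$ with $\sigma=c+|S_{>c}|$. Then $c\le2n-\sigma$, so $p_{\le c}$ is $c$-generic. By Lemma 3.3(a), the string $T=(x_{\le2b-c},p_{(b,c]})$ of length $c$ is random and determines $p_{\le c}$. Note that $2b-c\ge3n/5\ge\sigma-k$.

*Case 1: $S=M$.* By (3), $T$ and the digits in $U_{>c}$ determine $p$. Their total length is $2n-\sigma$, so together they form a random string. Hence $x_{\le\sigma-k}$ is random given the digits $Z$ of $p$ in $U_{>b}$. Given $Z$, the part of $p'-p$ deeper than $b$ costs $|U_{>b}|$ bits. Lemma 3.2 gives (5).

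*Case 2: $S=U$.* The point $p'$ determines $(p_M,x_{\le k})$, so
$$K(p')\gtrsim K(p_M,x_{\le k})+K(p'\mid p)\gtrsim2n-\sigma.$$
Also $x'_{\le2n/5}$ is random, since $k\ge n/2$. By Lemma 3.3(b), $p'$ is $\sigma$-generic. Applying (3) to $p'$, we see that $p$ and $p'_{\le c}$ determine $p'$. Therefore $K(p'_{\le c}\mid p_{\le c})\gtrsim\kappa_U$.

Apply Lemma 3.2 to these two $c$-close points, with $Z=p_{(b,c]}$ and $m=c-k$. Since $T$ is random, we get
$$\kappa_U\lesssim2(b-k)-2e^-+|U_{(b,c]}|-(c-k).$$
This is (5), because $|U_{>c}|=\sigma-c$.

*Step 3.* Let $Z$ be the digits of $p$ in $M_{>k}$. Then $K(p''-p\mid Z)\lesssim2(k-i)+|M_{>k}|$. Moreover $K(x_{\le k},Z)\gtrsim2n-\sigma-\kappa_U$ and $\sigma-i\le k$. Thus
$$K(x_{\le\sigma-i}\mid Z)\gtrsim2n-\sigma-\kappa_U-|M_{>k}|-(k-\sigma+i).$$
Lemma 3.2 and $i\ge\sigma-k$ give
$$\kappa_M-\kappa_U\lesssim4k-\sigma-2n+2|M_{>k}|.$$
Substitute $|M_{>k}|=2n-b-k-e^++e^--|U_{>b}|$, and add twice (5). The result is
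$$\kappa_U+\kappa_M+2e^++2e^-\lesssim2n+2b-3\sigma=3\tau.$$
The lemma follows from (4). ∎

Since $\sigma_t$ varies with $t$, we need a slowly changing family of generic points. The next claim provides them. Claims 1–4 are proved in Appendix A.

**Claim 1.** Let $p\in\Gamma_n$ be $\sigma_0$-generic. Let $b\le c\le n$, let $S$ be a set of variables deeper than $c$, and put $\sigma_1=c+|S|$. Suppose that $\sigma_1\ge\sigma_0+\lambda$, where $\lambda$ is at least a sufficiently large multiple of $\log n$. Then there are points $p^+,p^-$ that agree with $p$ outside $S$ and satisfy
$$0<\pm\phi(p^\pm)\le3\cdot2^{\lambda-\sigma_1}.$$

**Definition 3.3.** Two $\sigma_t$-generic points of $\Gamma_n$ are *linked at time $t$* if they differ only in variables deeper than $b$, all on the same side of the partition. A *state* is a time $t$ together with two linked points $p^+,p^-$ such that $\phi(p^-)<0<\phi(p^+)$.

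**Lemma 3.7.** After $O(\log n)$ variables are moved to the front of the ordering, there is a sequence of states with the following properties.

1. It starts at a time $O(\log n)$ and ends at time $2n$.
2. The constants in the definition of genericity are the same for all states.
3. Two consecutive states either have the same points and times $t,t+1$, or have the same time. In the second case, any two of their points are joined by at most two links.

*Proof.* Choose a random $n$-digit $x^0$ in a fixed interval on which $0<g<1$. Rounding $g(x^0)$ down gives an $n$-generic point $p^0$. Let $\lambda_0=O(\log n)$ be an integer large enough for Claim 1 to apply to $p^0$. We will choose an integer $\lambda=O(\log n)$ with $\lambda\ge\lambda_0$.

Move the $2\lambda$ variables deeper than $n-\lambda$ to the front, and consider times $t\ge2\lambda$. The number $\sigma(L_t)$ rises from $n+\lambda$ to $6n/5$, while $\sigma(R_t)$ falls from $6n/5-2\lambda$ to $n$. Each changes by at most one per step. Let $t^*$ be the first time with $\sigma(L_t)\ge\sigma(R_t)$, and put $\sigma_0=\sigma(R_{t^*})-\lambda$. Then $\sigma_0\ge n$ and $\sigma_0\approx\sigma_{t^*}$.

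Apply Claim 1 to $p^0$ with parameter $\lambda_0$, taking all variables deeper than $c=2n-\sigma_0-\lambda_0$. We obtain $p^*$ with $|\phi(p^*)|\le3\cdot2^{-\sigma_0}$ and $x^*_{\le c}=x^0_{\le c}$. So $p^*$ is $\sigma_0$-generic, with constants that do not depend on $\lambda$. We can therefore choose $\lambda$ large enough for Claim 1 to apply to $p^*$.

Let $S=R_t$ with $t\le t^*$, or $S=L_t$ with $t\ge t^*$. Then $\sigma(S)\ge\sigma_0+\lambda$ and $\sigma(S)\ge\sigma_t-1$. Apply Claim 1 to $p^*$ and $S_{>c}$, where $c$ attains $\sigma(S)$. Call the resulting pair $P^R_t$ or $P^L_t$, respectively.

Its points are $\sigma_t$-close and share $(p^*_{\bar S},x^*_{\le b})$ with $p^*$. By Lemma 3.4, this string has complexity
$$\gtrsim(2n-\sigma_0)-(\sigma(S)-\sigma_0)=2n-\sigma(S).$$
By Lemma 3.3(b), both points are $\sigma_t$-generic. Each pair is obtained from $p^*$ in a single step, so the constants are uniform.

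For $t<t^*$, use the states $(t,P^R_t),(t,P^R_{t+1}),(t+1,P^R_{t+1})$. Then pass from $(t^*,P^R_{t^*})$ to $(t^*,P^L_{t^*})$; all four points are linked to $p^*$. For $t\ge t^*$, use $(t,P^L_t),(t+1,P^L_t),(t+1,P^L_{t+1})$. ∎

Fix $C$ so that the points of every state satisfy $|\phi|\le\epsilon:=n^C2^{-\sigma}$, and use this bound in the definition of partners. For a point $p=l+r$, let $v$ denote the subfunction of $l$. We encode it by the first left assignment that has this subfunction.

**Definition 3.4.** An *anchor* of $p$ is a point $p'\in\Gamma_n$ that agrees with $p$ on $L$ and satisfies
$$D:=|x'-x|\ge2^{b-\sigma},\qquad|\phi(p')|\le n^{C+1}2^{-b}D.$$
A state is *anchored* if one of its points has an anchor.

An $R$-partner with $|x'-x|\ge2^{b-\sigma}$ is an anchor. By (2) and Lemma 3.5, the points of an unanchored state therefore satisfy
$$\kappa_R(0)\approx\kappa_R(\sigma-b).\tag{6}$$

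**Claim 2.** For $k\ge\sigma-b$, linked points have the same values of $\kappa_L(k)$ and of $\kappa_R(k)$, up to $O(\log n)$.

**Claim 3.** If $|\phi(p)|\le\epsilon$ and $p$ is joined by at most two links to a point that has an anchor, then $(v,r)$ determines $p$.

**Claim 4.** In an unanchored state, one of the two points, $p=l+r$, has the following property. From $v$ and $O(\log n)$ bits one can list a set $Y$ of right assignments that contains every $r'$ with $|\phi(l+r')|\le\epsilon$ and satisfies $\log|Y|\lesssim\kappa_R(0)$.

**Theorem 3.8.** Let $g\in C^2[0,1]$ have a nowhere vanishing second derivative, and let $0<g(x)<1$ for some $x$. Then for every variable ordering $\pi$ of $\mathrm{Curve}^n_g$,
$$|\mathcal B_\pi(\mathrm{Curve}^n_g)|\ge\max_t\mathrm{Width}_\pi(t)\ge2^{4n/5}/n^{O(1)},$$
where the constant depends only on $g$. In particular, $|\mathcal B(\mathrm{Mul}^n_{2n-1})|\ge2^{4n/5}/n^{O(1)}$.

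*Proof.* By Lemma 2.1 we may use the ordering of Lemma 3.7. Let its maximum width be $2^{b-\gamma}$. Suppose that $\gamma$ exceeds a sufficiently large multiple of $\log n$. No implicit constant below depends on $\gamma$. Since $K(v)\lesssim b-\gamma$, every $\sigma$-generic point satisfies
$$K(p\mid v)\gtrsim(2n-\sigma)-(b-\gamma)=\tau+\gamma.\tag{7}$$

The final state has $R=\emptyset$ and is unanchored. Consider the states after the last anchored one, or all states if none is anchored. In each, evaluate $\kappa_L$ and $\kappa_R$ at the point $p$ of Claim 4. Call the state *$\eta$-early* if some $k$, called a witness, satisfies
$$\kappa_R(0)-\kappa_R(k)\ge\eta\qquad\text{and}\qquad\kappa_R(k)+\kappa_L(k)\ge\tau+\eta.$$

*(i) The first of these states is $\gamma/4$-early.* We first show that $\kappa_R(0)\gtrsim\tau+\gamma$. If the state is the first of the whole sequence, then $|L|\lesssim0$, so $\kappa_R(0)\approx K(p)$ and (7) suffices.

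Otherwise take $v$ and $r$ for the point $p$ at the time of the preceding, anchored state. Claim 4 gives $K(r\mid v)\lesssim\kappa_R(0)$; if the time has advanced, we supply the value of one more variable. Claim 3 gives $K(p\mid v,r)\lesssim0$. Again (7) suffices.

By (3), $\kappa_R(k)$ falls to $O(\log n)$, in steps of size $O(\log n)$. So the largest $k$ with $\kappa_R(k)\ge\tau+\gamma/4$ is a witness.

*(ii) The successor of a $\gamma/4$-early state is $\gamma/8$-early.* By (6), a witness has $k>\sigma-b$. If the successor has the same points, then one variable changes sides, and every quantity changes by $O(\log n)$. If it has the same time, this follows from Claim 2 and (6).

*(iii) A $\gamma/8$-early state is $\gamma/4$-early.* Let $k_1$ be a witness. By Lemma 3.5 there is an $R$-partner $p'=l+r'$ of depth $j<k_1$ with $K(p'\mid p)\gtrsim\kappa_R(0)$.

Both $r$ and $r'$ lie in the set $Y$ of Claim 4. So $K(r\mid v)$ and $K(p'-p\mid v,r)$ are both $\lesssim\kappa_R(0)$. Lemma 3.2 with $Z=(v,r)$ now shows that $(v,r)$ determines $x_{\le\sigma-j}$. Together with (7), this gives
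$$\tau+\gamma\lesssim K(p\mid v)\lesssim\kappa_R(0)+\kappa_L(\sigma-j).\tag{8}$$

By (8) and (3) there is a largest $k_2$ with $\kappa_R(k_2)+\kappa_L(k_2)\ge\tau+\gamma/4$, and this sum is $\approx\tau+\gamma/4$. Suppose that $k_2$ is not a witness for $\eta=\gamma/4$. Then $\kappa_R(0)<\kappa_R(k_2)+\gamma/4$, and (8) yields
$$\kappa_L(\sigma-j)\gtrsim\kappa_L(k_2)+\gamma/2.$$
By Lemma 3.5 there is an $L$-partner $p''$ of depth $i\in[\sigma-j,k_2)$ with $K(p''\mid p)\gtrsim\kappa_L(\sigma-j)$.

Since $i+j\ge\sigma$, Lemma 3.6 applies at $k=\max(i,j)$ and gives $\kappa_R(k)+\kappa_L(k)\lesssim\tau$. But $k<\max(k_1,k_2)$, so the same sum is $\gtrsim\tau+\gamma/8$. This contradiction proves (iii).

By (i)–(iii), the final state is $\gamma/4$-early. This is impossible, since $\kappa_R(0)\lesssim0$ when $R=\emptyset$. Hence $\gamma\le O(\log n)$. ∎

### 3.2 An upper bound

Order the right assignments by $h_\xi$, breaking ties lexicographically, and call this order $\prec_\xi$. By (1), any two assignments change their relative order at most once as $\xi$ increases. The assignments accepted by the subfunction of $l$ form an upper set of $\prec_{x_l}$. We count these sets as one counts digital straight lines [12].

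**Theorem 3.9.** For $g$ as in Theorem 3.8 and the ordering $\pi=(x_1,y_1,x_2,y_2,\dots,x_n,y_n)$, we have $|\mathcal B_\pi(\mathrm{Curve}^n_g)|=O(2^{4n/5})$. In particular, $|\mathcal B(\mathrm{Mul}^n_{2n-1})|=O(2^{4n/5})$.

*Proof.* At time $2k$, a left assignment selects a square of side $2^{-k}$. Its subfunction is constant unless the square meets the curve. So the width is $O(2^k)$.

There are $N=4^{n-k}$ right assignments. As $\xi$ increases, we can pass through all the orders $\prec_\xi$ by at most $\binom N2$ adjacent transpositions. Each creates at most one new upper set. So the width is also at most $N+1+\binom N2=O(16^{n-k})$.

The width at most doubles from time $2k$ to time $2k+1$. By Lemma 2.1, the size is
$$O\Bigl(\sum_k\min(2^k,16^{n-k})\Bigr)=O(2^{4n/5}).\qquad∎$$

## 4 Analysis of read-once branching programs

The proof of Theorem 3.8 changes variables that have already been read, so it needs a fixed ordering. Following a single point gives a weaker bound without that assumption.

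**Theorem 4.1.** Every deterministic read-once branching program for $\mathrm{Mul}^n_{2n-1}$ has size at least $2^{n/5}/n^{O(1)}$.

*Proof.* We consider $\mathrm{Curve}^n_g$ for $g(x)=(1-x)/(1+x)$, with $n$ divisible by $5$. This function is symmetric in $x$ and $y$, and $1/2\le|g'|\le2$ on $[0,1]$. By inserting dummy tests, at the cost of a factor $O(n)$, we may assume that all paths to a node test the same set of variables and that all paths to a sink test every variable [16].

Put $\sigma=6n/5$ and $j=2n/5$. Call a point *good* if $0\le\phi\le\epsilon$, where $\epsilon=n^{O(1)}2^{-\sigma}$. Apply Claim 1, with all variables deeper than $b$, to two $n$-generic points at distance $\Omega(1)$. This gives two good $\sigma$-generic points at distance $\Omega(1)$. Let $p$ be one of them.

Follow the path of $p$ to the last node $v$ at which some good point $p'$ with $|p'-p|\ge2^{5-j}$ is consistent with the answers so far. Let $L$ be the set of tested variables, and write $p=l+r$ and $p'=l+r'$. We regard $L$ as part of the description of $l$. After one more answer, all consistent good points are within $2^{5-j}$ of $p$. So $l$ determines $p_{\le j}$.

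Let $I$ be the dyadic interval of length $2^{-j}$ next to the one containing $x_r$, on the side of $x_{r'}$. It lies between $x_r$ and $x_{r'}$. Consider any left assignment $l'$ that reaches $v$ and has good extensions $l'+r_1,l'+r_2$ with $I\subseteq[x_{r_1},x_{r_2}]$. The function
$$\Delta(\xi)=y_{l'}-g(x_{l'}+\xi)-y_l+g(x_l+\xi)$$
is monotone by (1). Since $l$ and $l'$ have the same subfunction, $\Delta\ge-\epsilon$ at $x_r$ and $x_{r'}$, and $\Delta\le\epsilon$ at $x_{r_1}$ and $x_{r_2}$. Hence $|\Delta|\le\epsilon$ on $I$.

By (1), $|x_{l'}-x_l|=O(\epsilon2^j)$ and $\Delta(x_r)=O(\epsilon)$. So $l'+r$ is a $\sigma$-close point within $n^{O(1)}2^{-b}$ of $p$. Since $K(p\mid x_{\le b})\lesssim0$, Lemma 3.5 for the set of all variables shows that there are $n^{O(1)}$ such points. Therefore $(v,I)$ determines $l$.

Given $v$, the interval $I$ is specified by one bit and the unread digits of $x_{\le j}$. The same argument works with the coordinates exchanged. Let $\alpha$ be the larger of the numbers of tested digits in $x_{\le j}$ and in $y_{\le j}$, and put $\beta=K(l)-j$. We have shown that
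$$K(v)\gtrsim K(l)-(j-\alpha)=\alpha+\beta.$$

The strings $x_{\le b}$, $y_{\le b}$ and $(x_{\le j},p_{>b})$ are random, the last by Lemma 3.3(a). In each, $l$ determines the first $j$ digits and all tested digits. So each has $\lesssim\beta$ tested digits after the first $j$, and $|L|\lesssim2\alpha+3\beta$.

Finally, the sequence of answers determines $l$, so $j+\beta\lesssim|L|$. It follows that $K(v)\gtrsim\alpha+\beta\gtrsim j/2=n/5$. Since $K(v)$ is $\lesssim$ the logarithm of the size, the theorem follows. ∎

## 5 Conclusion

The leading bit of unrestricted integer multiplication has the matching exponent $4n/5$. Reading the two factors alternately from the top is optimal up to a polynomial factor. The exponent is a consequence of curvature alone; for example, it is the same for the test $y\ge x^2$.

We have not removed the polynomial factor from the lower bound, and we have not treated the middle bit. For read-once branching programs, our results place the exponent of the leading bit between $n/5$ and $4n/5$, and we leave its value open.

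## A Proofs of Claims 1–4

**Proof of Claim 1.** We find $p^+$; the proof for $p^-$ is symmetric. No implicit constant in this proof depends on $\lambda$.

Put $\delta=2^{n+\lambda-\sigma_1}$ and $\omega=2^n\phi(p)$. Choose a power of two $\delta_0=n^{O(1)}2^{n-\sigma_0}$ with $\delta_0>|\omega|$ and $\delta_0\ge2^{n-\sigma_0}$. Since $\sigma_0+\lambda\le\sigma_1\le6n/5$, we have
$$2^{\lambda-n/5}\le\delta\le\min(1,\delta_0).$$

Round $\omega$ down to a multiple $\tilde\omega$ of $2^{-n/5}$, and let $T=(x_{\le2n/5},p_{>b},\tilde\omega)$. It has $n^{O(1)}2^{2n-\sigma_0}$ possible values. Apply Lemma 3.3 with $j=b$ to the $6n/5$-close point $(x,y-2^{-n}\tilde\omega)$. This shows that $T$ determines $p$, so $K(T)\gtrsim2n-\sigma_0$.

Call a value of $T$ *bad* if it arises from a grid point for which the required $p^+$ does not exist. The bad values can be listed. It suffices to show that they form a fraction at most $n^{O(1)}2^{-\lambda/2}$, because a bad value then has complexity $\lesssim2n-\sigma_0-\lambda/2$.

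Let $(u,w)=2^np_S\in\mathbb Z^2$, and define $(u',w')$ likewise for a point $p'$ that agrees with $p$ outside $S$. Let $\theta=g'(\xi)$, where $|\xi-x|\le2^{-2n/5}$. Since $|u'-u|\le2^{n/5}$,
$$2^n\phi(p')=(w'-\theta u')-z+O(2^{-n/5}),\qquad z=w-\theta u-\omega.$$
Let $\mu$ be the distribution of $w'-\theta u'$ for uniform digits in $S$, and put
$$F(z)=\delta^{-1}\mu\bigl([z+\delta,z+2\delta]\bigr).$$
The error term is less than $\delta$. So for a bad value of $T$ we have $F(z)=0$ for all real $\xi,\omega$ that round to it.

It remains to bound $\Pr[F(z)=0]$ when $\xi\in[0,1]$, $\omega\in[-\delta_0,\delta_0]$ and $p_{>b}$ are independent and uniform. Given $\theta$, the density of $z$ is $F_0=\mu*\chi_0$, where $\chi_0$ is the uniform density on $[-\delta_0,\delta_0]$. Its support has length at most $n^{O(1)}2^{n-c}$. By the Cauchy–Schwarz inequality,
$$\Pr[F(z)=0]^2\le n^{O(1)}2^{n-c}\,\mathbb E_\theta\|F-F_0\|_2^2.$$

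We have $F=\mu*\chi_1$, where $\chi_1$ is uniform on $[-2\delta,-\delta]$, and
$$|\hat\chi_0(\nu)-\hat\chi_1(\nu)|\le n^{O(1)}\min\bigl(|\nu|,\,1,\,1/(\delta|\nu|)\bigr).$$
Moreover $\hat\mu(\nu)=\Phi_y(\nu)\Phi_x(-\theta\nu)$, where $\Phi_x,\Phi_y$ are the Fourier transforms of the distributions of $u',w'$. They have period $1$. Their mean squares are $2^{-s_x}$ and $2^{-s_y}$, where $s_x,s_y$ count the digits of $x,y$ in $S$.

As $g''\ne0$, the slope $\theta$ has a bounded density on a bounded interval. Hence
$$\mathbb E_\theta|\Phi_x(-\theta\nu)|^2=O(1+1/|\nu|)\,2^{-s_x}.$$
Apply Plancherel's theorem and integrate $|\Phi_y|^2$ over each unit interval. This gives $\mathbb E_\theta\|F-F_0\|_2^2\le n^{O(1)}2^{-|S|}/\delta$. Therefore
$$\Pr[F(z)=0]^2\le n^{O(1)}2^{n-c-|S|}/\delta=n^{O(1)}2^{-\lambda}.\qquad∎$$

**Proof of Claim 2.** By (3) we may assume $k\le b$. Let $p$ and $\tilde p$ differ on the side $E$. For either side $S$,
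$$\kappa_S(k)\approx2n-\sigma-K(p_{\bar S},x_{\le k}).$$
The two points share $x_{\le k}$ and the digits outside $E$. By symmetry, it therefore suffices to show that $(p_E,x_{\le\sigma-b})$ determines $\tilde p-p$.

For every vector $d$ obtained by changing digits of $p$ in $E_{>b}$,
$$\phi(p+d)-\phi(p)=d_y-g'(x_{\le\sigma-b})\,d_x+O(2^{-\sigma}).$$
From the given data we can list those $d$ for which $|d_y-g'(x_{\le\sigma-b})d_x|\le n^{O(1)}2^{-\sigma}$. The list contains $\tilde p-p$. Each nonzero entry gives an $E$-partner within distance $2^{-b}$, for a suitable closeness polynomial. By Lemma 3.5 and (3), the list has $n^{O(1)}$ entries. ∎

**Proof of Claim 3.** We first carry the anchor along the links. Across a link in $R$, we keep the anchor, and $D$ changes by at most $2^{-b}$. Across a link in $L$, we translate the anchor by the same vector. This preserves $D$ and, by (1), changes the anchor's value of $\phi$ by at most $n^{O(1)}2^{-\sigma}+O(2^{-b}D)$. So $p=l+r$ has a right assignment $r'$ with
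$$D=|x_{r'}-x_r|\ge2^{b-\sigma-1},\qquad|\phi(l+r')|\le n^{O(1)}2^{-b}D.$$

Let $\mathcal C$ be the set of left assignments $l'$ with subfunction $v$ and $|\phi(l'+r)|\le\epsilon$. It contains $l$ and can be listed from $(v,r)$. Put
$$\psi(\xi)=\epsilon\pm\bigl(h_\xi(r')-h_\xi(r)\bigr),$$
with the plus sign if $v$ accepts $r'$ and the minus sign otherwise. Then $\psi(x_{l'})\ge0$ on $\mathcal C$, and $\psi(x_l)\le n^{O(1)}2^{-b}D$.

By (1), $\psi$ is monotone with derivative of size $\Theta(D)$. So $x_l$ is within $n^{O(1)}2^{-b}$ of the least or the greatest abscissa in $\mathcal C$. Thus $(v,r)$ determines $x_{\le b}$, and by (3) it determines $p$. ∎

**Proof of Claim 4.** *Step 1.* Suppose that the two points differ in $L$, so that $p^\pm=l^\pm+r$. We show that for one $l\in\{l^+,l^-\}$, the subfunction of $l$ determines a right assignment $r_0$ with $\phi(l+r_0)=O(\epsilon)$.

Let $\xi^\pm$ be the abscissa of $l^\pm$, so that $|\xi^+-\xi^-|\le2^{-b}$. Let $P^\pm$ be the set accepted by the subfunction of $l^\pm$. Then $r\in P^+\setminus P^-$. Let $J^\pm$ be the set of $n$-digit $\xi\in[0,1)$ for which $P^\pm$ is an upper set of the order $\prec_\xi$ of Section 3.2. It is an interval containing $\xi^\pm$.

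Suppose that $\xi^*:=\max J^+\le\max J^-$. Take $l=l^+$, and let $r_0$ be the least element of $P^+$ under $\prec_{\xi^*}$. Put $\rho(\xi)=h_\xi(r_0)-h_\xi(r)$. Since $r_0\in P^+$, we have $\rho(\xi^+)\ge-\epsilon$. There are two cases.

- If $\xi^*\le\xi^-$, then $\xi^*\in[\xi^+,\xi^-]$ and $\rho(\xi^*)\le0$.
- If $\xi^*>\xi^-$, then $\xi^*\in J^-$. Since $r_0\preceq_{\xi^*}r$ and $r\notin P^-$, we get $r_0\notin P^-$. So $\rho(\xi^-)\le\epsilon$.

In both cases $\rho\le\epsilon$ somewhere within $2^{-b}$ of $\xi^+$. By (1),
$$|\phi(l+r_0)|\le2\epsilon+O(2^{-b}D),\qquad D=|x_{r_0}-x_r|.$$
If $D\ge2^{b-\sigma}$, then $l+r_0$ is an anchor, which is excluded. Hence $\phi(l+r_0)=O(\epsilon)$.

If instead $\max J^-<\max J^+$, take $l=l^-$ and $\xi^*=\max J^-$, and let $r_0$ be the greatest element outside $P^-$ under $\prec_{\xi^*}$. The same argument applies with the signs reversed.

*Step 2.* We define a set $\mathcal C\ni l$ that can be listed from $v$, and two right assignments $r_+,r_-$. Choose $\epsilon'=O(\epsilon)$ large enough.

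- If the points differ in $R$, let $\mathcal C$ consist of all left assignments with subfunction $v$, and let $r_\pm$ be the right parts of $p^\pm$.
- If they differ in $L$, keep only those $l'$ that also satisfy $|\phi(l'+r_0)|\le\epsilon'$, and let $r_+=r_-=r_0$.

Call a right assignment $r'$ *high* if $\phi(l'+r')\ge-\epsilon'$ for all $l'\in\mathcal C$, and *low* if $\phi(l'+r')\le\epsilon'$ for all $l'\in\mathcal C$. Every $r'$ is high or low. Moreover $r_+$ is high, $r_-$ is low, and $\phi(l+r_\pm)=O(\epsilon)$.

Let $\alpha$ and $\beta$ be the least and greatest abscissae in $\mathcal C$. Supply the binary lengths of the integers $2^n(x_l-\alpha)$ and $2^n(\beta-x_l)$, where zero has length zero. Let $\tilde l$ be the first member of $\mathcal C$ with the same two lengths.

For $r_1$ high and $r_2$ low, put $\psi(\xi)=h_\xi(r_1)-h_\xi(r_2)+2\epsilon'$. For all $l'\in\mathcal C$,
$$0\le\psi(x_{l'})=|\phi(l'+r_1)|+|\phi(l'+r_2)|+O(\epsilon).$$
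Let $D=|x_{r_1}-x_{r_2}|$. By (1), on $[\alpha,\beta]$ the function $\psi$ has the form $\psi(\alpha)+\Theta(D(\xi-\alpha))$ or $\psi(\beta)+\Theta(D(\beta-\xi))$, with both terms nonnegative. Hence $\psi(x_{\tilde l})=\Theta(\psi(x_l))$.

Applied to $(r_+,r_-)$, this gives $\phi(\tilde l+r_\pm)=O(\epsilon)$. Applied to $(r',r_-)$ or $(r_+,r')$, it then gives, for every $r'$,
$$|\phi(\tilde l+r')|+\epsilon=\Theta\bigl(|\phi(l+r')|+\epsilon\bigr).$$
For a large constant $C'$, let $Y=\{r':|\phi(\tilde l+r')|\le C'\epsilon\}$. This set contains every $r'$ with $|\phi(l+r')|\le\epsilon$. All its members satisfy $\phi(l+r')=O(\epsilon)$, so $\log|Y|\lesssim\kappa_R(0)$ by Lemma 3.5. ∎
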